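# A Short Proof of Task Vector Retrieval in Residual Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Bu et al. (2025) state that a one-layer residual transformer trained on question-answer (QA) data retrieves a pure task vector, while training on in-context learning (ICL) prompts mixes that vector with a low-level feature. We analyze all three of their training distributions with one operator-norm comparison against a recursion of three scalars. This proves the QA statement and the task-alignment half of the ICL statement, with alignment arbitrarily close to one. The remaining half of the ICL statement is false for their algorithm, and we prove that it holds when the training answers are biased. We drop an unsatisfiable hypothesis, fix the training lengths and require sufficiently long test prompts. Counterexamples show that restrictions on both training and test lengths are needed.

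## 1 Introduction

Language models answer some factual-recall prompts by extracting a *task vector* from the demonstrations and adding it to the query (Hendel et al., 2023; Merullo et al., 2024).

**The Retrieval Theorem.** Bu et al. (2025) model task $k$ by a high-level direction $a_k$ and a low-level direction $b_k$. Their main result, Theorem 3.2, makes three claims about the attention output $h_0$ on a test prompt of task $k$.

- **(QA)** After QA training, $h_0$ has cosine $\Theta(1)$ with $a_k$ and $o(1)$ with every other basis direction.
- **(ICL-a)** After ICL training, $h_0$ has cosine $\Theta(1)$ with $a_k$.
- **(ICL-b)** After ICL training, $h_0$ also has cosine $\Theta(1)$ with $b_k$.

Their argument tracks many projections of three weight matrices through two phases, using six auxiliary flows.

> **Research Question.** Can retrieval be proved without following the weights coordinate by coordinate?

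Our contributions are as follows.

1. We derive one formula for all the cosines (Theorem 3.2). It gives (QA) and (ICL-a), and it gives (ICL-b) for biased answers. The proof has no phases and treats the three distributions together.
2. We show that (ICL-b) fails in the original, unbiased model at every iterate of the original algorithm (Proposition 3.3).

**Remark 1.1 (Scope).** We prove a corrected theorem, because the printed one is vacuous and becomes false when its impossible hypothesis is removed. Besides (ICL-b), there are three changes.

- Their Condition 3.1 requires $q_V\le \sigma_1^2d/\big(C\log(d^{-1/2}\sqrt{\log(K'^2/\delta)})\big)$. Their lower bound on $d$ makes the right side negative, although $q_V>0$. We delete this inequality, so any corrected version of it is also covered.
- Our large constant $C$ depends on the training lengths and on the accuracy sought. No absolute constant suffices, even for (QA) (Proposition 3.4).
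- Their theorem specifies neither test length nor test noise. We bound test noise like training noise and require at least $C$ demonstrations. Short prompts violate (QA) (Remark D.1).

### 1.1 Related Work

**Factual Recall in Context.** The model, the time scale and the insight that $a_k^\top W_Va_k$ drives retrieval are due to Bu et al. (2025). We know of no other proof of their theorem, and we use none of their lemmas. Huang et al. (2026) and Vasudeva et al. (2026) analyze in-context recall in different models.

**Training Dynamics.** Li et al. (2023) and Chen and Luo (2025) study a stage in which values are learned while attention stays nearly uniform. Comparison with a few deterministic statistics is a standard method (Saad and Solla, 1995; Ben Arous et al., 2022). Our rescaling of $W_V$ is the usual effective learning rate for normalized layers (Arora et al., 2019).

## 2 Problem Design

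**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms. The set $\mathcal B=\{a_k,b_k\}_{k\le K}\cup\{\nu_j\}_{j\le K'}$ is orthonormal in $\mathbb R^d$, and $F=\operatorname{span}\{a_k,b_k\}_{k\le K}$. A vector $z\in\operatorname{span}\mathcal B$ splits accordingly as $z_a+z_b+z_\nu$.

### 2.1 Hierarchical Data

Each sample has a uniformly random task $k$. A *word* and its *label* are
$$\sum_{s\in\mathcal X}(0.1a_s+y_sb_s),\qquad \sum_{s\in\mathcal Y}(a_s+y_sb_s).$$
The signs $y_s$ are independent and uniform. The sets $\mathcal X,\mathcal Y$ contain $k$, and contain each other index independently with probability $1/K$. A *prefix* has $M\ge2$ tokens: $a_k$ in a random position and $M-1$ independent uniform tokens $\nu_j$.

The context $T_1,\dots,T_L$ is built from pieces that are independent given $k$:

- $\mathcal P_{\rm QA}$: one prefix.
- $\mathcal P_{\mathbf T}$: $J$ word-label pairs.
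- $\mathcal P^{\mathbf T}_{\rm QA}$: $J$ prefix-word-label triples, then a prefix. The proof is unchanged if these labels are noiseless and have $\mathcal Y=\{k\}$.

The query $x$ is a fresh word. If $y$ is its sign on $b_k$, the target is $u=(a_k+yb_k)/\sqrt2$. Context and query tokens receive independent $\mathcal N(0,\sigma_p^2I)$ noise.

**Biased Answers.** We allow the query sign $y$ to have any mean $\mu\in[-1,1]$ in training. The original model has $\mu=0$. Put
$$c_k=\frac{a_k+\mu b_k}{\sqrt{1+\mu^2}},\qquad \kappa=\sqrt{\frac{1+\mu^2}{2}},$$
so that $\mathbb E[u\mid k,\text{context}]=\kappa c_k$.

### 2.2 Transformer Model

The model computes
$$\pi=\operatorname{softmax}\big((T_l^\top W_K^\top W_Qx)_{l\le L}\big),\quad z=\sum_l\pi_lT_l,\quad h_0=W_Vz,\quad h=\frac{h_0}{\|h_0\|}+x.$$
The logits are $\langle u_i,h\rangle$. The $7K+K'$ dictionary tokens $u_i$ are the normalizations of $a_k\pm b_k$, $0.1a_k\pm b_k$, $\pm b_k$, $a_k$ and $\nu_j$.

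**Training Setup.** The initial entries are independent, with law $\mathcal N(0,\sigma_0^2)$ in $W_K,W_Q$ and $\mathcal N(0,\sigma_1^2)$ in $W_V$. Gradient descent runs on the mean cross-entropy of $N$ samples, with step $\eta$ for $W_K,W_Q$ and $\eta q_V$ for $W_V$.

**Test Setup.** Test prompts come from $\mathcal P_{\mathbf T}$ or $\mathcal P^{\mathbf T}_{\rm QA}$, with $J^\star$ demonstrations and noise level $\sigma_p^\star$. Algorithm 1 of Bu et al. halts once the test error of the largest logit is at most a given tolerance.

## 3 Theoretical Results

Apart from the bound on $\sigma_p^\star$, each of the five items below is part of the original Condition 3.1.

**Condition 3.1.** Let $0<\delta\le1/2$ and $\sigma_0,\sigma_1,\eta,q_V>0$. Assume:

1. $d\ge CM^2\log(K'^2N^2M^2/\delta)$.
2. $N\ge CKK'\log(1/\delta)/M$.
3. $K\ge C\log(1/\delta)$ and $K'\ge C\max\{M,K\}$.
4. $\sigma_0,\sigma_p,\sigma_p^\star\le d^{-1/2}/C$.
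5. $q_V\ge \dfrac{C\sigma_1^2d}{\log\big(\sigma_0^{-2}d^{-1}\log\frac{M-1}{0.06}\big)}$ and $\eta\le\dfrac{\sigma_1^2d^{1/2}K\sqrt{\log(K'^2/\delta)}}{Cq_V}$.

Let $t_0=\sigma_1^2dK/(\eta q_V)$, the time scale in the original theorem.

**Theorem 3.2 (Task Vector Retrieval).** *Fix $M$, $J$, $\tau\ge2$ and $\varepsilon>0$. Assume Condition 3.1 with $C=C(M,J,\tau,\varepsilon)$ large enough, and train on any of the three distributions. There are deterministic angles $\varphi_t\in[0,\pi/2)$, for $t\le\tau t_0$, satisfying*
$$\sin\varphi_t\le \frac t{t_0},\qquad \tan\varphi_t\ge\frac{\log(1+t/t_0)}{3(M+2)},$$
*such that the following holds with probability at least $1-\delta$. For every task $k$ and either test distribution with $J^\star\ge C$, all but an $\varepsilon$-fraction of the prompts of task $k$ satisfy*
$$\big|\cos\langle h_0^{(t)},e\rangle-\langle c_k,e\rangle\sin\varphi_t\big|\le\varepsilon\qquad\text{for all }e\in\mathcal B,\ t\le\tau t_0.\tag{1}$$

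Take $t=\lfloor\tau t_0\rfloor=\Omega(t_0)$, with $\tau$ so large that $\sin\varphi_t\ge1-\varepsilon$. If $\mu=0$, the cosine with $a_k$ is at least $1-2\varepsilon$, and all other cosines are at most $\varepsilon$ in absolute value. This gives (QA) and (ICL-a). For fixed $\mu\ne0$, the cosine with $b_k$ is within $2\varepsilon$ of $\mu/\sqrt{1+\mu^2}$, which gives (ICL-b).

**Proposition 3.3 (No Hybrid Vector without Bias).** *Let $\mu=0$, and fix $M$, $J$, $\varepsilon>0$ and a tolerance $\varepsilon_0\in(0,1/2)$. Assume Condition 3.1 and $J^\star\ge C$, with $C$ large enough. For each training distribution, with probability at least $1-\delta$, the test error first reaches the tolerance at a time $t=\Theta(t_0)$. On all but an $\varepsilon$-fraction of the prompts of any task $k$:*

- *$\cos\langle h_0,a_k\rangle\ge1/25$ at that time;*
- *$|\cos\langle h_0,e\rangle|\le\varepsilon$ for all $e\in\mathcal B\setminus\{a_k\}$, at that time and all earlier times.*

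Thus (QA) and (ICL-a) hold for the output of Algorithm 1, while (ICL-b) holds for none of its iterates. The original argument for (ICL-b) starts from a constant relative imbalance of answer signs within some task (their Lemma D.10). For fixed $M$, a Chernoff bound shows that all these imbalances are $O(\sqrt{K\log(K/\delta)/N})$, which vanishes as $C$ grows.

**Proposition 3.4 (No Absolute Constant).** *Fix any $C$, $\delta$ and $J^\star$. Take zero noise, $M=K$, $K'=\lceil CK\rceil$ and $N=\Theta(K)$, as Condition 3.1 permits. Train on $\mathcal P_{\rm QA}$ and let $K\to\infty$. With probability tending to one, at every time $t$ some task $k$ has $\cos\langle h_0,a_k\rangle=o(1)$ on all but an $o(1)$-fraction of its word-label prompts.*

## 4 Proof Idea

Normalization makes the scale of $W_V$ irrelevant, so we set
$$V=\frac{W_V}{\sigma_1\sqrt d},\qquad \gamma=\frac1{t_0},\qquad\Lambda=\frac{\sigma_1^2d}{q_V}.$$

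- **Gradients are small in operator norm.** Each basis direction occurs in an $O(1/K)$-fraction of the samples. Hence a step changes $V$ by $O(\gamma)$, and there are only $\tau/\gamma$ steps.
- **Attention stays nearly uniform.** The norms of $W_K,W_Q$ grow by at most a factor $\exp(O(\Lambda))$. The lower bound on $q_V$ keeps them small.
- **Symmetry leaves three scalars.** The columns of $V_t$ stay close to those of a map $D_t$ of the form
$$D_ta_s=A_tV_0a_s+B_tc_s,\qquad D_tb_s=A'_tV_0b_s,\qquad D_t\nu_j=V_0\nu_j.\tag{2}$$

Since $V_0a_s$ is nearly orthogonal to every basis vector, (1) follows with $\tan\varphi_t=B_t/A_t$. The appendices give the complete proofs.

## 5 Conclusion, Limitations, and Future Work

Under Condition 3.1, the value matrix alone accounts for retrieval, whichever training format is used. We have not optimized $C$, and we do not determine the behavior as $t/t_0\to\infty$ at fixed $C$. Our results do not conflict with the QA/ICL gap in the experiments of Bu et al. Those use $K=2$ and $\Lambda=7500$, far outside the condition, and that regime needs a different analysis.

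## References

- S. Arora, Z. Li, K. Lyu. Theoretical analysis of auto rate-tuning by batch normalization. ICLR, 2019.
- G. Ben Arous, R. Gheissari, A. Jagannath. High-dimensional limit theorems for SGD: Effective dynamics and critical scaling. arXiv:2206.04030, 2022.
- D. Bu, W. Huang, A. Han, A. Nitanda, Q. Zhang, H.-S. Wong, T. Suzuki. Provable in-context vector arithmetic via retrieving task concepts. ICML, 2025. arXiv:2508.09820.
- Z.-A. Chen, T. Luo. From condensation to rank collapse: A two-stage analysis of transformer training dynamics. NeurIPS, 2025.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
- R. Hendel, M. Geva, A. Globerson. In-context learning creates task vectors. Findings of EMNLP, 2023.
- R. Huang, E. Nichani, J. D. Lee, R. Ge. Fine-tuning dynamics of in-context factual recall in transformers. arXiv:2605.27774, 2026.
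- Y. Li, Y. Li, A. Risteski. How do transformers learn topic structure: Towards a mechanistic understanding. ICML, 2023.
- J. Merullo, C. Eickhoff, E. Pavlick. Language models implement simple Word2Vec-style vector arithmetic. NAACL, 2024.
- I. Pinelis, A. Sakhanenko. Remarks on inequalities for large deviation probabilities. *Theory Probab. Appl.* 30, 1986.
- D. Saad, S. Solla. On-line learning in soft committee machines. *Phys. Rev. E* 52, 1995.
- B. Vasudeva, P. Deora, A. Bietti, V. Sharan, C. Thrampoulidis. Understanding contextual recall in transformers: How finetuning enables in-context reasoning over pretraining knowledge. arXiv:2603.20969, 2026.

## A Preliminary Lemmas

Except in the proof of Proposition 3.4, times satisfy $\gamma t\le\tau$ and implicit constants depend only on $M,J,\tau$. A term $o(1)$ tends to zero in norm as $C\to\infty$, uniformly in all remaining parameters, times and samples. For large $C$, Condition 3.1 and $d\ge K'$ give
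$$\frac1K,\ \frac K{K'},\ \frac Kd,\ \gamma=O(1/C),\qquad N\ge \frac{C^2K^2\log(1/\delta)}M,\qquad \Lambda\le\frac2C\log\frac1{\sigma_0^2d}.\tag{3}$$

For a training sample, let $\bar z$ be the plain average of the noiseless context tokens, and let $p=\bar z_a+\bar z_b$. Let $m\ge1$ be the total number of nonzero $\mathcal B$-coordinates in its $L+1$ noiseless tokens. We use three properties of the data.

**(D1)** The coefficient $\theta=\langle\bar z,a_k\rangle$ is deterministic. It equals $1/M$, $0.55$ or $\frac{2.1J+1}{J(M+2)+M}$, so $\theta\ge1/(M+2)$. Every convex combination of noiseless context tokens has norm at least $0.1/L$. Indeed, all $a$- and $\nu$-coordinates are nonnegative, and each token has one that is at least $0.1$.

**(D2)** The noiseless tokens and $\bar z$ have squared norm and coordinate $\ell_1$-norm at most $m$. A word or label has $1+\operatorname{Bin}(K-1,1/K)$ concepts. Hence $m=O(K)$, $\mathbb E\exp(m)=O(1)$ and $\mathbb E\|\bar z\|^2\le4$.

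**(D3)** The sample law is invariant under permutations of the tasks and of the $\nu_j$. The law of $(k,u,\bar z)$ is invariant under negating any one $b_s$-coordinate of $\bar z$.

### A.1 A Scalar Recursion

Start from $A_0=A_0'=1$ and $B_0=0$. Define two functions of the sample,
$$\bar\rho_t=\sqrt{(A_t^2+B_t^2)\|\bar z_a\|^2+A_t'^2\|\bar z_b\|^2+\|\bar z_\nu\|^2},\qquad \bar\lambda_t=\frac{\theta B_t\langle u,c_k\rangle}{\bar\rho_t^3}.$$
With $\alpha_t=\mathbb E[\bar\lambda_t\|\bar z_a\|^2]$, $\alpha_t'=\mathbb E[\bar\lambda_t\|\bar z_b\|^2]$ and $\beta_t=\kappa\theta\,\mathbb E[1/\bar\rho_t]$, set
$$A_{t+1}=(1-\gamma\alpha_t)A_t,\qquad A'_{t+1}=(1-\gamma\alpha'_t)A'_t,\qquad B_{t+1}=(1-\gamma\alpha_t)B_t+\gamma\beta_t.\tag{4}$$

**Lemma A.1.** *We have $0<A_t,A_t'\le1$, $0\le B_t\le\gamma t$ and $A_t^2+B_t^2\ge1$. Consequently $\bar\rho_t\ge\theta$ and $0\le\bar\lambda_t=O(1)$. The angle $\varphi_t=\arctan(B_t/A_t)$ obeys the bounds of Theorem 3.2.*

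*Proof.* Assume the bounds on $A_t,A_t',B_t$. Then $0\le\alpha_t,\alpha_t'=O(1)$ and $0\le\beta_t\le1$. As $\gamma=o(1)$, the first two bounds persist. Since $(A_t^2+B_t^2)\|\bar z_a\|^2\le\bar\rho_t^2$, we have $(A_t^2+B_t^2)\alpha_t\le B_t\beta_t$. Thus the increment of $(A_t,B_t)$ has nonnegative inner product with $(A_t,B_t)$, and the third bound persists.

It follows that $\sin\varphi_t\le B_t\le\gamma t$. Also $\mathbb E\bar\rho_t\le2(1+\gamma t)$, so Jensen's inequality gives
$$\frac{B_{t+1}}{A_{t+1}}-\frac{B_t}{A_t}\ge\gamma\beta_t\ge\frac{\gamma}{3(M+2)(1+\gamma t)}.$$
Summing gives the bound on $\tan\varphi_t$. ∎

### A.2 Concentration Inequalities

We quote two standard results.

**(G)** (Davidson and Szarek, 2001.) With probability at least $1-2\exp(-s^2/2)$, all singular values of an $n\times r$ standard Gaussian matrix, $n\ge r$, are within $\sqrt r+s$ of $\sqrt n$.

**(B)** (Pinelis and Sakhanenko, 1986.) Let $Z_1,\dots,Z_N$ be independent centered vectors in a Hilbert space, with $\mathbb E\|Z_n\|^j\le\frac12j!\,\sigma^2b^{j-2}$ for all $j\ge2$. Then
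$$\mathbb P\Big(\Big\|\sum_nZ_n\Big\|\ge s\Big)\le2\exp\Big(-\frac{s^2}{2(N\sigma^2+bs)}\Big).$$

Write $\widehat{\mathbb E}f=\frac KN\sum_nf_n$ for **$K$ times** the training average. For a vector $v$ attached to each sample, put $\|v\|_N=\|\widehat{\mathbb E}vv^\top\|^{1/2}$. This is $\sqrt{K/N}$ times the operator norm of the matrix with columns $v_n$. It is therefore a norm, and
$$\|\widehat{\mathbb E}vw^\top\|\le\|v\|_N\|w\|_N,\qquad \|fv\|_N\le\|f'v\|_N\ \text{ if }|f|\le f'\text{ on every sample}.\tag{5}$$
Define the deterministic matrices
$$\bar S_t=K\,\mathbb E[\bar\lambda_tpp^\top],\qquad \bar R_t=K\,\mathbb E[up^\top/\bar\rho_t].$$

**Lemma A.2.** *We have $\|\bar S_t\|,\|\bar R_t\|=O(1)$. With probability at least $1-\delta$, all of the following hold.*

- **(a)** *Initially $\|V_0\|\le3$ and $\|W_K\|,\|W_Q\|\le3\sigma_0\sqrt d$. Every training noise vector has norm at most $2/C$.*
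- **(b)** *For unit vectors $v,w$ in any one subspace $F+\operatorname{span}(\nu_i,\nu_j)$, we have $\langle V_0v,V_0w\rangle=\langle v,w\rangle+o(1)$ and $\langle v,V_0w\rangle=o(1)$.*
- **(c)** *The norm $\|\sqrt m\,v\|_N$ is $O(1)$ for $v=T_l,x,u,p$. It is $o(1)$ for $v=\bar z_\nu$ and for the noise at any position.*
- **(d)** *For all $t$, $\widehat{\mathbb E}[\bar\lambda_tpp^\top]=\bar S_t+o(1)$ and $\widehat{\mathbb E}[up^\top/\bar\rho_t]=\bar R_t+o(1)$.*

*Proof.* Apply (G) with $s=C^{-1/4}\sqrt d$ to the standardized initial matrices and noise vectors. Apply it also to the restriction and the compression of $\sqrt d\,V_0$ to each subspace in (b), whose dimension is at most $2K+2=o(d)$. This gives (a) and (b). By item 1 of Condition 3.1, the failure probability is $O(N+K'^2)\exp(-d/(2\sqrt C))\le\delta/2$.

Condition on the noise bound in (a). The samples remain i.i.d., and each noise vector $\xi$ remains isotropic and independent of the noiseless data. Thus $K\|\mathbb E\,m\xi\xi^\top\|=O(K/d)$.

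Let $v$ be a noiseless token, $u$, $p$ or $\bar z_\nu$. It has $\|v\|^2\le m$ and is supported on basis vectors that occur in the sample. For a unit vector $w$, Cauchy-Schwarz and (D3) give
$$\mathbb E[m\langle v,w\rangle^2]\le\sum_{e\in\mathcal B}\langle e,w\rangle^2\,\mathbb E[m^2\mathbf 1\{e\text{ occurs}\}]\le\frac{\mathbb Em^3}K.\tag{6}$$
For $v=\bar z_\nu$ the denominator improves to $K'$. This proves the population version of (c). By Cauchy-Schwarz it also bounds $\bar S_t$ and $\bar R_t$.

Each matrix $Z$ averaged in (c) and (d) has $\|Z\|_F=O(m^2)$. By (D2),
$$\mathbb Em^{2j}\le O(K)^{j-2}\,\mathbb Em^{j+2}\le O(K)^{j-2}(j+2)!\,\mathbb E\exp(m).$$
So (B) applies to $Z-\mathbb EZ$ in Frobenius norm, with $\sigma=O(1)$ and $b=O(K)$. Take $s=N/(K\sqrt C)$. By (3), we get $\|\widehat{\mathbb E}Z-K\mathbb EZ\|\le C^{-1/2}$ except with probability $2\delta^{\Omega(C)}$.

Use this for (c), and for (d) at the $O(C)$ times divisible by $\lceil1/(C\gamma)\rceil$. The total failure probability is at most $\delta/2$. Between these times, $A_t,A_t',B_t$ move by $O(1/C)$, so $\bar\lambda_t$ and $1/\bar\rho_t$ move by $O(m/C)$. By (5), (c) and (6), both sides of (d) move by $O(1/C)$. ∎

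We work on this event from now on. For $v,v'\in F$ and $w\in\operatorname{conv}\{0,\nu_1,\dots,\nu_{K'}\}$,
$$\|V_0(v+w)+v'\|^2=\|v\|^2+\|w\|^2+\|v'\|^2+o(1)\,(1+\|v\|^2+\|v'\|^2).\tag{7}$$
To see this, write the vector on the left as a convex combination of the vectors $V_0(v+\nu_i)+v'$, with $\nu_0=0$, and apply (b) to each pairwise inner product.

## B Gradients

For one sample, let $\omega$ be the softmax of the logits and set
$$r=u-\sum_i\omega_iu_i,\qquad \rho=\|Vz\|,\qquad\lambda=\frac{\langle r,Vz\rangle}{\rho^3},\qquad g=\frac r\rho-\lambda Vz.$$
The vector $g$ is the negative gradient of the loss with respect to $Vz$. It satisfies $g\perp Vz$ and $\|g\|\le2/\rho$. By the chain rule, gradient descent is
$$V_{t+1}=V_t(I-\gamma S_t)+\gamma R_t,\qquad S_t=\widehat{\mathbb E}[\lambda zz^\top],\quad R_t=\widehat{\mathbb E}[rz^\top/\rho],\tag{8}$$
$$W_Q\leftarrow W_Q+\gamma\Lambda W_KG,\quad W_K\leftarrow W_K+\gamma\Lambda W_QG^\top,\qquad G=\sum_l\widehat{\mathbb E}\big[\pi_l\langle g,VT_l\rangle T_lx^\top\big].\tag{9}$$

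Each dictionary token involves at most one task, so all training logits lie in $[-3,3]$. Hence $\|\omega\|=O(K'^{-1/2})$. The dictionary consists of mutually orthogonal blocks of at most seven unit vectors, so its matrix has norm at most $\sqrt7$. Therefore
$$\|r-u\|=O(K'^{-1/2}),\qquad \|r-u\|_N=O(\sqrt{K/K'})=o(1).\tag{10}$$

## C Training Dynamics

We compare (8) with the reference sequence
$$\bar V_0=V_0,\qquad \bar V_{t+1}=\bar V_t(I-\gamma\bar S_t)+\gamma\bar R_t.$$

**Lemma C.1.** *We have $\|\bar V_t\|=O(1)$, and $\bar V_te=D_te+o(1)$ for all $e\in\mathcal B$. There is a constant $\rho_0>0$ such that every convex combination $z$ of the context tokens of a training sample satisfies $\|z\|\ge\rho_0$ and $\|\bar V_tz\|\ge2\rho_0\|z\|$.*

*Proof.* Both $\bar S_t$ and $\bar R_t$ map into $F$ and vanish on $F^\perp$. By (D3), $\bar S_tb_s=\alpha_t'b_s$ and $\bar R_tb_s=0$. For some scalars $\zeta_t,\zeta_t'$, the same symmetry gives
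$$\bar S_ta_s=\alpha_ta_s+\zeta_t\sum_{s'\ne s}a_{s'},\qquad \bar R_ta_s=\beta_tc_s+\zeta_t'\sum_{s'\ne s}c_{s'}.$$
Applying these bounded matrices to $\sum_sa_s$ shows that $\zeta_t,\zeta_t'=O(1/K)$. The off-diagonal terms thus have norm $O(K^{-1/2})$. So each column $\bar V_te$ follows (2) and (4) up to $O(\gamma K^{-1/2})$ per step, provided $\|\bar V_t\|=O(1)$. The accumulated error is then $O(K^{-1/2})$.

Unrolling the recursion gives $\bar V_t=V_0X+Y$, where $X=\prod_{s<t}(I-\gamma\bar S_s)$. The matrix $X$ preserves $F$ and is the identity on $F^\perp$, while $Y$ maps into $F$ and vanishes on $F^\perp$. As $\gamma t\le\tau$, the norms of $X$, $X^{-1}$, $Y$ and hence $\bar V_t$ are $O(1)$.

Write the noiseless part of $z$ as $v+w$, with $v\in F$ and $w\in\operatorname{conv}\{0,\nu_1,\dots,\nu_{K'}\}$. Its norm is at least $0.1/L$ by (D1). So (7) gives
$$\|\bar V_t(v+w)\|^2\ge\|Xv\|^2+\|w\|^2-o(1)(1+\|v\|^2)=\Omega(\|v+w\|^2).$$
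Adding noise of norm at most $2/C$ preserves both lower bounds up to constants. ∎

**Lemma C.2.** *For all $t\le\tau t_0$, the norms $\|V_t-\bar V_t\|$, $\|W_K^{(t)}\|$ and $\|W_Q^{(t)}\|$ are $o(1)$.*

*Proof.* Let $\Delta_t=\|V_t-\bar V_t\|$, and suppose $\Delta_s\le\rho_0$ for all $s\le t$. At these times Lemma C.1 gives $\rho\ge\rho_0^2$ on every sample. So $\|V\|$, $\|g\|$, $|\lambda|$ and $1/\rho$ are $O(1)$.

*Attention.* Since $\langle g,VT_l\rangle=O(\sqrt m)$, (5) and Lemma A.2(c) give $\|G\|=O(1)$. By (9), $\max\{\|W_K\|,\|W_Q\|\}$ grows by at most a factor $1+O(\gamma\Lambda)$ per step. By (3), it stays below
$$3\sigma_0\sqrt d\,\exp(O(\Lambda))\le3(\sigma_0^2d)^{1/2-O(1/C)}=o(1).$$

*Vectors.* The attention scores are now $o(1)m$ and softmax is Lipschitz, so
$$|\pi_l-1/L|\le\min\{1,o(1)m\}\le o(1)\sqrt m.$$
The difference $z-\bar z$ is $\sum_l(\pi_l-1/L)T_l$ plus the average noise, and $\bar z-p=\bar z_\nu$. Lemma A.2(a) and (c) give
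$$\|z-\bar z\|=o(1)m,\qquad\|z-p\|_N=o(1).$$
Together with (5) and (10), this yields
$$S_t=\widehat{\mathbb E}[\lambda pp^\top]+o(1),\qquad R_t=\widehat{\mathbb E}[up^\top/\rho]+o(1).\tag{11}$$

*Scalars.* Since $\bar z$ has $\ell_1$-norm at most $m$, Lemma C.1 gives
$$\|V_tz-D_t\bar z\|\le(O(\Delta_t)+o(1))\,m.\tag{12}$$
By (7) and $\bar\rho_t\ge\theta$, we have $\|D_t\bar z\|=\bar\rho_t+o(1)m$. By Lemma A.2(b) and (10), we have $\langle r,D_t\bar z\rangle=\theta B_t\langle u,c_k\rangle+o(1)m$. Both $\rho$ and $\bar\rho_t$ are bounded below, so
$$|1/\rho-1/\bar\rho_t|+|\lambda-\bar\lambda_t|\le(O(\Delta_t)+o(1))\,m.$$

*Comparison.* Insert this bound in (11), and use (5) with Lemma A.2(c) and (d). We obtain
$$\|S_t-\bar S_t\|+\|R_t-\bar R_t\|\le O(\Delta_t)+o(1).$$
Subtracting the two recursions gives $\Delta_{t+1}\le(1+O(\gamma))\Delta_t+\gamma\,o(1)$, and the same holds at all earlier times. Since $\Delta_0=0$ and $\gamma t\le\tau$, it follows that $\Delta_{t+1}=o(1)\le\rho_0$. This closes the induction. ∎

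## D Test-Time Behavior

**Proof of Theorem 3.2.** Fix a test task $k$. The mean of each context token is a multiple of $a_k$ plus a vector of norm $O(K^{-1/2})$. The $J^\star\ge C$ demonstrations are independent and have bounded second moments. By Chebyshev's inequality, with probability $1-o(1)$,
$$\operatorname{avg}_lT_l=\theta^\star a_k+o(1),$$
where $\theta^\star\in[1/(M+2),1]$ is the coefficient in (D1) for the test format.

By Lemma C.2, at all times the attention scores satisfy $|s_l|\le\chi\|T_l\|$, with $\chi=o(1)\|x\|$. Write
$$z=\frac{\operatorname{avg}_l\exp(s_l)T_l}{\operatorname{avg}_l\exp(s_l)}.$$
If $\chi\le1$, the numerator and denominator differ from $\operatorname{avg}_lT_l$ and $1$ by at most $\chi\operatorname{avg}_l\exp(3\|T_l\|)$. Both $\|x\|$ and $\exp(3\|T_l\|)$ have bounded means. Markov's inequality therefore gives $z=\theta^\star a_k+o(1)$ at all times simultaneously, with test probability $1-o(1)$.

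On this event, Lemmas C.1 and C.2 give
$$V_tz=\theta^\star(A_tV_0a_k+B_tc_k)+o(1).$$
By Lemma A.2(b), this vector has norm $\theta^\star\sqrt{A_t^2+B_t^2}+o(1)$, and its inner product with any $e\in\mathcal B$ is $\theta^\star B_t\langle c_k,e\rangle+o(1)$. Dividing and using Lemma A.1 proves (1). ∎

**Proof of Proposition 3.3.** We may assume $\varepsilon\le\min\{10^{-4},\varepsilon_0/2\}$. Apply Theorem 3.2 with $\tau$ so large that $\sin\varphi_t\ge1-10^{-4}$ at $t=\lfloor\tau t_0\rfloor$. For large $C$, all but a $2\varepsilon$-fraction of prompts satisfy (1) and have query noise of norm at most $0.02$. Consider such a prompt, with noiseless query $x^\circ$.

At $t=\lfloor\tau t_0\rfloor$ we have $\|h-(a_k+x^\circ)\|\le0.04$. The vector $a_k+x^\circ$ gives the target the logit $2.1/\sqrt2>1.48$ and gives every other token at most $1.11$. So the prediction is correct, and the test error is at most $2\varepsilon\le\varepsilon_0$.

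If instead $\sin\varphi_t\le1/20$, every logit is within $0.08$ of its value at $x^\circ$. That value is $1.1/\sqrt2<0.78$ for the target and exceeds $1$ for the normalized word $0.1a_k+yb_k$. So the test error is at least $1-2\varepsilon>\varepsilon_0$.

The halting time therefore has $\sin\varphi_t>1/20$ and lies in $(t_0/20,\tau t_0]$. Both claims follow from (1). ∎

**Remark D.1 (Short Prompts).** The derivation of (12) applies to any prompt of bounded length with $o(1)$ noise. Take $\mu=0$ and one word-label demonstration. With probability at least $1/2$, its label contains a concept $s\ne k$. Then $\langle\bar z,a_s\rangle\ge0.5$, while $\langle\bar z,a_k\rangle=0.55$. By (12) and Lemma A.2(b),
$$\cos\langle h_0,a_s\rangle\ge0.9\cos\langle h_0,a_k\rangle-o(1)$$
on a constant fraction of prompts, for all $t\le\tau t_0$. This is incompatible with (QA).

**Proof of Proposition 3.4.** Here limits are taken as $K\to\infty$. Let $\mathcal K$ be the set of indices that are not the task of any training sentence. Its size has mean $K(1-1/K)^N=\Omega(K)$ and variance $O(K)$. Thus $|\mathcal K|=\Omega(K)$ with probability tending to one.

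Put $F_k=\operatorname{span}(a_k,b_k)$. For $k\in\mathcal K$, this plane is orthogonal to all training contexts, so (8) gives $V_t=V_0$ on $F_k$ for every $t$. By (G) and $d\ge K$, with probability tending to one, $\|V_0\|\le3$ and $V_0$ maps each $F_k$ almost isometrically to a plane almost orthogonal to $a_k$.

Generate a test context by drawing $2J^\star$ subsets of $\{1,\dots,K\}$ with inclusion probability $1/K$, then adjoining $k$ to each. The union $\mathcal S$ of the drawn subsets does not depend on $k$, and $\mathbb E|\mathcal S|\le2J^\star$. Fix any $t$, and let $\Pi$ be the orthogonal projection onto $V_t\sum_{s\in\mathcal S}F_s$. Then
$$\sum_k\big(\|\Pi a_k\|^2+\|\Pi V_0a_k\|^2+\|\Pi V_0b_k\|^2\big)\le10\operatorname{rank}\Pi\le20|\mathcal S|.$$
For some $k\in\mathcal K$, the $k$th summand therefore has mean $O(1/K)$ over $\mathcal S$. It is $o(1)$ with test probability $1-o(1)$.

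Whatever the attention weights are, $h_0\in V_0F_k+\operatorname{range}\Pi$. On the event above, these two subspaces are almost orthogonal to each other and to $a_k$. Hence $\cos\langle h_0,a_k\rangle=o(1)$, with bounds independent of $t$. ∎
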